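# When is the nonparametric R² nonnegative? A characterization of kernels and a threshold at seven regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric $R^2$ of a local polynomial regression can be negative. We characterize the continuous, even, nonnegative kernels $K$ for which it is nonnegative on every data set, when one bandwidth is used at all sample points. The condition is that $K(s-t)[K(s)+K(t)]-K(s)K(t)$ be positive semidefinite, whatever the degree of the polynomial. It fails for the Gaussian kernel and for all compactly supported kernels, and it holds for $e^{-|u|}$ with up to three regressors. An integrable kernel satisfying it exists if and only if there are at most seven regressors. For kernels satisfying the condition and normal homoskedastic errors, we obtain a finite sample test of overall significance that needs no assumption on the distribution of the regressors.

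**Keywords and phrases:** nonparametric $R^2$, local polynomial regression, weighted positivity, nonparametric testing.

**JEL Classifications:** C12, C14. **AMS-MS Classification:** 62G08, 62G10, 42A82.

## 1 Introduction

Nonparametric regressions are routinely evaluated by comparing residual sums of squares. For example, given observations $\{(x_i,y_i)\}_{i=1}^n$ and a local linear estimator $\hat m$, Yao and Martins-Filho (2013) test the overall significance of a regression with

$$\hat R^2=1-\frac{\sum_{i=1}^n(y_i-\hat m(x_i))^2}{\sum_{i=1}^n(y_i-\bar y)^2}.\tag{1}$$

They derive its asymptotic null distribution from the magnitudes of U-statistics with sample size dependent kernels. The statistic estimates Pearson's correlation ratio (Doksum and Samarov (1995)), which lies in $[0,1]$. However, $\hat m$ is not a projection, and it can fit worse than $\bar y$. With $x=(0,1,2)$ and $y=(0,3,0)$, the local constant estimator with Epanechnikov kernel and bandwidth 2 gives $\hat R^2\approx-0.09$.

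The usual response has been to change the statistic. Yao and Ullah (2013) truncate it at zero, and Huang and Chen (2008) replace its sums of squares by integrals of local sums of squares. No change is needed for symmetric smoothers with eigenvalues in $[0,1]$, such as smoothing splines (Buja et al. (1989)). For the local constant estimator, Cornillon et al. (2014) show that positive definite kernels give eigenvalues in $[0,1]$. But kernel smoother matrices are not symmetric, so their eigenvalues do not control the residual sum of squares.

In this paper we ask whether the kernel can be chosen so that (1) is never negative. We give a necessary and sufficient condition, and we show that a probability density can satisfy it exactly when the number of regressors is at most seven.

The closest mathematical work comes from elliptic equations. If $K$ is the fundamental solution of an operator $L$, our condition reads $2\int Kg\,Lg\ge g(0)^2$. This is the weighted positivity that Maz'ya (1979, 2002) introduced to study boundary regularity. He found that it holds for $\Delta^2$ in dimensions 5, 6 and 7, and fails from dimension 8 on. Eilertsen (2000, 2001) studied fractional Laplacians, that is, the kernels $|u|^{-\gamma}$. These are unbounded and not integrable, so they do not answer our question. Lemma 1 in the Appendix is a version of their positivity that is uniform in $\gamma$, and we claim neither that positivity nor its Mellin transform method as new. Our contributions are the equivalence with $\hat R^2\ge0$, the construction of bounded integrable kernels up to dimension seven, and an obstruction in higher dimensions that covers all square integrable kernels, radial or not.

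Section 2 states the main results, section 3 applies them, and section 4 concludes. The proofs are in the Appendix.

## 2 The sign of the nonparametric R²

Throughout, a *kernel* is a continuous, even function $K:\mathbb R^d\to[0,\infty)$, normalized by $K(0)=1$. Let $x_i\in\mathbb R^d$, $z_i\in\mathbb R^q$ and $y_i\in\mathbb R$ be arbitrary, with ties allowed. For a bandwidth $h>0$, the local least squares fitted values are

$$\hat y_i=z_i'\hat\beta_i,\qquad \hat\beta_i\in\arg\min_\beta\sum_{l=1}^nK\Big(\frac{x_l-x_i}{h}\Big)(y_l-z_l'\beta)^2.\tag{2}$$

Observation $i$ has positive weight, so $\hat y_i$ does not depend on the choice of minimizer. When $z_i$ lists the monomials in $x_i$ of degree at most $p$, $\hat y_i=\hat m(x_i)$ is the local polynomial estimator of degree $p$. Define

$$\Lambda_K(s,t)=K(s-t)\,[K(s)+K(t)]-K(s)K(t).$$

We call $K$ *proper* if $\Lambda_K$ is positive semidefinite, that is, if $\sum_{i,j}c_ic_j\Lambda_K(s_i,s_j)\ge0$ for all finite collections $s_i\in\mathbb R^d$, $c_i\in\mathbb R$.

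**Theorem 1.** *Let $K$ be a kernel on $\mathbb R^d$, and fix $h>0$ and a degree $p\ge0$. The following are equivalent.*

*(a) The local polynomial estimator of degree $p$ has $\hat R^2\ge0$ on every data set with nonconstant responses.*

*(b) $K$ is proper.*

*(c) For every $q$ and every data set, the fitted values (2) satisfy*
$$\sum_{i=1}^n(y_i-\hat y_i)^2\le\min_\beta\sum_{i=1}^n(y_i-z_i'\beta)^2.$$

Thus the property does not depend on $p$. Moreover, a kernel that never fits worse than the sample mean never fits worse than the global regression that it localizes. Since the theorem is deterministic, it also covers bandwidths selected from the data.

Asymptotic theory ordinarily requires $K$ to be integrable. The next result determines when this is compatible with Theorem 1.

**Theorem 2.** *An integrable proper kernel on $\mathbb R^d$ exists if and only if $d\le7$. More precisely:*

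*(a) Let $d\le7$ and $M>6$. For all sufficiently small $\epsilon>0$, the following kernel is proper:*
$$K(u)=\frac1{1+|u|}\left(\frac{1+\epsilon}{1+\epsilon(1+|u|)^\epsilon}\right)^{M/\epsilon}.\tag{3}$$

*(b) If $d\ge8$, no proper kernel is integrable or square integrable.*

The kernel (3) is Lipschitz and decays like $|u|^{-1-M}$, so any given number of its moments can be made finite. On each range of scales it resembles a power $|u|^{-\gamma}$, and $\gamma$ drifts slowly from 1 to $1+M$. In dimension seven the critical exponent is $\gamma=7/2$, where positivity rests on the inequality

$$4\log2+\tfrac25-\pi=0.0309\ldots>0.\tag{4}$$

Part (b) assumes no radial symmetry, so it includes product kernels.

## 3 Applications: kernel choice and test statistics

### 3.1 Kernels from the previous literature

**Corollary 1.** *(a) Every proper kernel satisfies $ce^{-C|u|}\le K(u)\le1$ for some $c,C>0$. Hence neither the Gaussian kernel nor any compactly supported kernel is proper.*

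*(b) The following kernels are proper: $e^{-|u|}$ for $d\le3$; $1/\cosh u$ for $d=1$; and $1/(1+|u|^\alpha)$, $0<\alpha\le2$, for every $d$.*

Assumption A6 of Yao and Martins-Filho (2013) requires bounded support. Their statistic is therefore negative on some data sets for every kernel, in our sense, that they allow. The Gaussian case shows that positive definiteness of $K$ is not sufficient.

Theorem 1 also applies to the generalized likelihood ratio statistic $\frac n2\log(RSS_0/RSS_1)$ of Fan et al. (2001), for testing a polynomial regression against a local polynomial fit of the same degree. The inequality $RSS_1\le RSS_0$, which is automatic for a true likelihood ratio, holds on all data sets exactly when $K$ is proper.

### 3.2 A finite sample test for overall significance

Let $y_i=m(x_i)+\varepsilon_i$, and consider the hypothesis $H_0$ that $m$ is constant. Write the local polynomial fitted values as $\hat y=Sy$, and put $\mathrm{df}=\operatorname{tr}(2S-S'S)-1$. In a normal linear regression with $\mathrm{df}$ slopes, $R^2$ has a beta distribution under $H_0$. For proper kernels, this distribution dominates that of $\hat R^2$ in convex order.

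**Corollary 2.** *Let $K$ be proper and let $h$ depend at most on $x_1,\dots,x_n$. Conditionally on these regressors, suppose that the $\varepsilon_i$ are independent $N(0,\sigma^2)$ and that $0<\mathrm{df}<n-1$. Let $B\sim\mathrm{Beta}(\mathrm{df}/2,(n-1-\mathrm{df})/2)$. Under $H_0$,*
$$E\big(\varphi(\hat R^2)\mid x_1,\dots,x_n\big)\le E\varphi(B)$$
*for every convex function $\varphi$. If $b_\alpha$ is the upper $\alpha$-quantile of $B$, the test that rejects when $\hat R^2\ge E(B\mid B>b_\alpha)$ has level at most $\alpha$.*

In particular, $\hat R^2$ has conditional mean $\mathrm{df}/(n-1)$ and conditional variance at most $2\,\mathrm{df}/(n^2-1)$. When $\mathrm{df}$ is of order $1/h$, this agrees with the normalization $nh^{1/2}$ of Yao and Martins-Filho (2013).

## 4 Summary and conclusion

A single positivity condition on the kernel determines whether the nonparametric $R^2$ always lies in $[0,1]$. Integrable kernels can meet it with seven regressors but not with eight. Up to three regressors, the exponential kernel suffices. For four to seven regressors our proof uses compactness, and it does not give a numerical value for $\epsilon$ in (3).

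## Appendix

For a positive kernel $K$ and compactly supported signed measures $\mu,\nu$, write

$$G_K(s,t)=K(s-t)\Big[\frac1{K(s)}+\frac1{K(t)}\Big]-1,\qquad Q_K(\mu,\nu)=\iint G_K\,d\mu\,d\nu,$$

and $Q_K(\nu)=Q_K(\nu,\nu)$. Since $\Lambda_K(s,t)=K(s)K(t)G_K(s,t)$, a positive kernel is proper if and only if $Q_K(\nu)\ge0$ for all $\nu$. Properness is inherited by restrictions to linear subspaces.

### The proof of Theorem 1

By rescaling, we take $h=1$. Clearly (c) implies (a).

*(b) implies (c).* Let $K_{ij}=K(x_i-x_j)+\delta1\{i=j\}$. This matrix is invertible for all small $\delta>0$. For each $l$, the matrix
$$\Lambda^l_{ij}=K_{ij}(K_{il}+K_{jl})-K_{il}K_{jl}$$
equals $(\Lambda_K(x_i-x_l,x_j-x_l))_{i,j}$ plus the diagonal matrix with entries $2\delta K(x_i-x_l)+\delta^21\{i=l\}$. It is therefore positive semidefinite.

Compute (2) with the weights $K_{il}$, and choose $v_j\in\mathbb R^q$ such that $\hat\beta_i=\sum_jK_{ij}v_j$. Put $c^l_i=z_l'v_i$, so that $\hat y_l=\sum_iK_{il}c_i^l$. Multiply the normal equation $\sum_lK_{il}z_l(y_l-z_l'\hat\beta_i)=0$ by $v_i'$ and sum over $i$. This gives
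$$\sum_ly_l\hat y_l=\sum_l\sum_{i,j}K_{il}K_{ij}c_i^lc_j^l.$$
Consequently,
$$\sum_ly_l^2-\sum_l(y_l-\hat y_l)^2=\sum_l\sum_{i,j}\Lambda^l_{ij}c_i^lc_j^l\ge0.$$
Fitted values are continuous in those weights that are positive, so we may let $\delta\to0$. Replacing $y_l$ by $y_l-z_l'\beta$ leaves the residuals unchanged and gives (c).

*(a) implies (b).* By (a), $\sum(y_i-\hat y_i)^2\le\sum y_i^2$ on every data set. By replicating observations and using continuity, the same inequality holds with arbitrary positive case weights.

We first reduce to degree zero. Take points $x_0=0,x_1,\dots,x_N$, and suppose there is a nonempty open set $O$ on which all the functions $K(\cdot-x_i)$ are positive. Let $P$ be a product of $p$ affine functions whose zero sets are distinct hyperplanes that meet $O$ and miss every $x_i$. A polynomial of degree at most $p$ that vanishes on $O\cap\{P=0\}$ is a multiple of $P$. By finite dimensionality, some finite subset $Z$ of $O\cap\{P=0\}$ has the same property.

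Give $x_i$ the weight $w_i/P(x_i)^2$ and the response $P(x_i)y_i$. Give each point of $Z$ the weight $T$ and the response 0. The local objective at $x_i$ has the form $\Phi_0+T\Phi_1$. Here $\Phi_1$ is a nonnegative quadratic form whose null space is spanned by $P$, and $\Phi_0+\Phi_1$ is coercive. As $T\to\infty$, its minimizer thus converges to the minimizer of $\Phi_0$ among multiples of $P$. Discarding the residuals on $Z$, we obtain
$$\sum_i w_i(y_i-\tilde y_i)^2\le\sum_i w_iy_i^2,\qquad \tilde y_i=\frac1{D_i}\sum_jK(x_i-x_j)w_jy_j,$$
where $D_i=\sum_jK(x_i-x_j)w_j$. The numbers $c_i=w_iy_i$ are arbitrary, and it follows that

$$\sum_{i,j=0}^NK(x_i-x_j)\Big(\frac1{D_i}+\frac1{D_j}\Big)c_ic_j\ge w_0\tilde y_0^2.\tag{5}$$

We use (5) with $w_0=1$ and all other weights tending to zero, so that $D_i\to K(x_i)$.

Suppose that $K$ has a zero. Let $x_2$ be a zero of smallest norm and let $x_1=x_2/2$. A small ball around $x_1$ serves as $O$. Then (5) requires
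$$K(x_1)^2(D_1^{-1}+D_2^{-1})^2\le4/(D_1D_2).$$
This fails in the limit, since $D_2\to0$ and $D_1\to K(x_1)>0$. Hence $K>0$ everywhere, and (5) holds for arbitrary points.

Put $A=\sum_{i\ge1}c_i$ and $A_1=\sum_{i\ge1}K(x_i)c_i$, and choose $c_0=-A$. In the limit, (5) becomes
$$\sum_{i,j\ge1}G_K(x_i,x_j)c_ic_j+A^2-2AA_1\ge(A_1-A)^2.$$
Thus the double sum is at least $A_1^2\ge0$. ∎

### The proof of Theorem 2(a)

It suffices to take $d=7$. We identify radial functions with their profiles, and write $\|\mu\|_k^2=\iint k(s-t)\,d\mu\,d\mu$. Fix a smooth $\rho\ge0$, supported in $(1/2,2)$, with $\sum_{j\in\mathbb Z}\rho(2^{-j}r)=1$ for $r>0$. We begin with power kernels.

**Lemma 1.** *There is $c_0>0$ with the following property. If $1\le\gamma<7$, $k(u)=|u|^{-\gamma}$, and $\nu$ has a smooth density with compact support in $\mathbb R^7\setminus\{0\}$, then*
$$Q_k(\nu)\ge c_0\sum_{j\in\mathbb Z}2^{j\gamma}\,\|\rho(2^{-j}|\cdot|)\,\nu\|_k^2.$$

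*Proof.* By rotation invariance, we may assume $d\nu=f(\log|t|)Y(t/|t|)|t|^{-7}dt$, where $Y$ is an $L^2$-normalized spherical harmonic of degree $\ell$. We use the Riesz composition formula, which follows from Theorem IV.4.1 of Stein and Weiss (1971). For $0<\operatorname{Re}\zeta<\gamma$,
$$\int|s-t|^{-\gamma}|t|^{\zeta-7}Y(t/|t|)\,dt=A_\gamma m_\ell(\zeta)|s|^{\zeta-\gamma}Y(s/|s|),$$
$$A_\gamma=\frac{\pi^{7/2}\Gamma(\frac{7-\gamma}2)}{\Gamma(\frac\gamma2)},\qquad m_\ell(\zeta)=\frac{\Gamma(\frac{\ell+\zeta}2)\Gamma(\frac{\ell+\gamma-\zeta}2)}{\Gamma(\frac{\ell+7-\zeta}2)\Gamma(\frac{\ell+7-\gamma+\zeta}2)}.$$
Fourier inversion of $f$ gives, for $0<\sigma<\gamma$,

$$\iint\frac{|s|^{\gamma-\sigma}|t|^\sigma}{|s-t|^\gamma}\,d\nu\,d\nu=\frac{A_\gamma}{2\pi}\int\operatorname{Re}m_\ell(\sigma+i\omega)\,|\hat f(\omega)|^2d\omega.\tag{6}$$

Let $\sigma\downarrow0$. The only pole on the imaginary axis occurs for $\ell=0$ at $\zeta=0$, where the residue of $A_\gamma m_0$ is the area of the unit sphere. Since $\operatorname{Re}(\sigma+i\omega)^{-1}\to\pi\delta_0$, this pole contributes $\frac12(\int d\nu)^2$. Hence
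$$Q_k(\nu)=\frac{A_\gamma}\pi\int_{\omega\ne0}\operatorname{Re}m_\ell(i\omega)\,|\hat f(\omega)|^2d\omega.$$
With $a=\gamma/2$, $b=7/2-a$ and $z=(\ell+i\omega)/2$, we have
$$m_\ell(i\omega)=\Big|\frac{\Gamma(z+a)}{\Gamma(z+7/2)}\Big|^2H_a(z),\qquad H_a(z)=\frac{\Gamma(z)\Gamma(z+7/2)}{\Gamma(z+a)\Gamma(z+b)}.$$
We claim that $\operatorname{Re}H_a(z)$ has a positive lower bound at these points, uniformly in $a\in[1/2,7/2]$.

Let $\psi$ be the digamma function. For $b>0$, the constant term in the Laurent expansion of $H_a$ at zero is

$$\frac{\Gamma(7/2)}{\Gamma(a)\Gamma(b)}\,[\psi(1)+\psi(7/2)-\psi(a)-\psi(b)].\tag{7}$$

By concavity of $\psi$, the bracket is smallest at $a=b=7/4$, where it equals the number in (4). So (7) is positive.

For $\operatorname{Re}z\ge0$, $z\ne0$, Gauss's summation formula gives
$$H_{7/4}(z)={}_2F_1(-\tfrac74,-\tfrac74;z;1)=1+\sum_{j\ge1}d_j\Big(\frac1z-\int_0^1u^{z-1}[1-(1-u)^{j-1}]\,du\Big).$$
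Here $d_j=(-7/4)_j^2/(j!(j-1)!)$, with $(\cdot)_j$ the rising factorial. The $d_j$ are nonnegative and $O(j^{-9/2})$. Since $\operatorname{Re}(1/z)\ge0$ and $|u^z|\le1$, the real part of $H_{7/4}(z)$ is at least the constant term (7). In particular, $|\arg H_{7/4}(z)|<\pi/2$.

For general $a$, use
$$H_a(z)=\prod_{j\ge0}\frac{(z+j+a)(z+j+b)}{(z+j)(z+j+7/2)}.$$
If $\operatorname{Im}z\ge0$, the function $y\mapsto\arg(z+y)$ is convex on $[0,\infty)$. Therefore $\arg H_{7/4}(z)\le\arg H_a(z)\le0$. By this and conjugation, $\operatorname{Re}H_a(z)>0$.

Next, $H_a(z)\to1$ uniformly as $|z|\to\infty$. The function $\operatorname{Re}H_a(i\omega/2)$ extends continuously in $(a,\omega)$ to $\omega=0$. Its value there is (7), or 1 if $b=0$. Compactness now proves the claim.

By Stirling's formula, $Q_k(\nu)\ge cA_\gamma\|f\|_*^2$ with an absolute $c>0$, where
$$\|f\|_*^2=\int(1+\ell+|\omega|)^{\gamma-7}|\hat f(\omega)|^2d\omega.$$
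Let $\chi_j$ be the translate by $j\log2$ of $\tau\mapsto e^{-\gamma\tau/2}\rho(e^\tau)$. By (6) with $\sigma=\gamma/2$, the sum in the lemma is at most
$$CA_\gamma\sum_j\|\chi_jf\|_*^2=\frac{CA_\gamma}{2\pi}\int_0^{2\pi}\Big\|f\sum_je^{ij\theta}\chi_j\Big\|_*^2d\theta.$$
The inner sum is $e^{i\theta\tau/\log2}$ times a periodic function whose Fourier coefficients decay rapidly, uniformly in $\theta$ and $\gamma$. Multiplication by $e^{i\eta\tau}$ has norm at most $(1+|\eta|)^3$ for $\|\cdot\|_*$. The last display is therefore at most $C'A_\gamma\|f\|_*^2$. ∎

We now transfer Lemma 1 to the kernel (3), using the standard devices of localization and a Gårding-type estimate. Constants may depend on $M$, but not on $\epsilon\in(0,1]$ or on the scale $R$ below.

**Step 1: rescaled kernels.** Write $K(u)=F(1+|u|)$. The function $F$ is completely monotone, since it is $1/r$ times a completely monotone function of $r^\epsilon$. Its index is
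$$e(r)=-\frac{rF'(r)}{F(r)}=1+\frac{M\epsilon r^\epsilon}{1+\epsilon r^\epsilon}.$$
This index is increasing, lies in $[1,1+M]$, and satisfies $re'(r)\le M\epsilon$. For $R\ge1$, put $k(r)=K(Rr)/K(R)$. Then

$$1\le k(r)\le r^{-e(1+R)}\quad(r\le1),\qquad r^{-1-M}\le k(r)\le2/r\quad(r\ge1).\tag{8}$$

By Bernstein's theorem, $k(r)=\int e^{-\lambda r}\varpi(d\lambda)$ for a finite measure $\varpi$ on $(0,\infty)$. Thus $|k^{(j)}(r)|\le C_jr^{-j}k(r/2)$, and all derivatives of $k$ and $1/k$ are uniformly bounded on compact subsets of $(0,\infty)$. Moreover,
$$k(u)=\int e^{i\xi'u}w(\xi)\,d\xi,\qquad w=\int w_\lambda\,\varpi(d\lambda),\qquad w_\lambda(\xi)=\frac{C\lambda}{(\lambda^2+|\xi|^2)^4}.$$

By (8), $\varpi(0,\delta]\le C\delta$ for $\delta\le1$, and $\int_T^\infty e^{-\lambda}d\varpi\le Ce^{-T/2}$. Since $k(1)=1$, some fixed compact subinterval of $(0,\infty)$ has $\varpi$-mass at least $1/2$. Put $\langle\xi\rangle=1+|\xi|$. As $w$ decreases and $|\xi|^8w$ increases with $|\xi|$, we get

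$$w(\xi)\ge w(1)\langle\xi\rangle^{-8},\qquad w(1)\ge c>0.\tag{9}$$

**Step 2: Fourier estimates.** In this step all measures are supported in a fixed ball, on which the constants may depend. Put $[\mu]_V^2=\int|\hat\mu|^2V$ and $\|\mu\|_{-4}=[\mu]_{\langle\xi\rangle^{-8}}$. We use two facts.

(i) Let $f\in C^\infty[0,\infty)$ have bounded support. Then the Fourier transform of $f(|u|)$ is $O(\langle\xi\rangle^{-8})$ and its gradient is $O(\langle\xi\rangle^{-9})$, with constants controlled by finitely many derivatives of $f$. To see this, subtract $f(0)$ times a smooth bump function. The derivatives of order $j$ of the remainder are $O(|u|^{1-j})$, and summing over dyadic shells gives the bounds. In particular, $f(|u|)$ belongs to the Sobolev algebra $H^4(\mathbb R^7)$, so multiplication by it is bounded for $\|\cdot\|_{-4}$.

(ii) Let $\kappa(u)=\int e^{i\xi'u}v(\xi)d\xi$, where $|v|\le V$, and $V$ is integrable with $V(\xi+\eta)\le C\langle\eta\rangle^9V(\xi)$. For smooth $m(s,t)$,
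$$\Big|\iint\kappa(s-t)\,m\,d\mu\,d\mu'\Big|\le C_m[\mu]_V[\mu']_V,\qquad\Big|\iint m\,d\mu\,d\mu'\Big|\le C_m\|\mu\|_{-4}\|\mu'\|_{-4}.$$
Here $C_m$ is bounded by a multiple of a fixed $C^N$ norm of $m$. For the proof, cut $m$ off, write it as a Fourier integral, and apply the Cauchy–Schwarz inequality.

Split the mixture defining $k$ at $\lambda=1$. The part with $\lambda<1$ is a smooth function of $|u|$ with uniformly bounded derivatives. Multiply that part by a smooth radial cutoff equal to one on all differences of points of the ball. The resulting function agrees with $k$ on these differences. Let $v$ be its spectral density, and put
$$W=\int_{[1,\infty)}w_\lambda\,d\varpi+\langle\xi\rangle^{-8}.$$
By (9), $W\le Cw$. Using (i), $|\nabla w_\lambda|\le\min(4/\lambda,8/|\xi|)w_\lambda$ and $\varpi(0,T]\le e^T$, we obtain for every $T\ge1$

$$|v|\le CW,\qquad|\nabla v|\le CW/\langle\xi\rangle,\qquad|\nabla v|\le4W/T+C_T\langle\xi\rangle^{-8}.\tag{10}$$

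Each majorant in (10) satisfies the hypothesis on $V$ in (ii), with a uniform constant. In particular, for smooth $g$,

$$\|g\mu\|_k\le C_g\|\mu\|_k.\tag{11}$$

When $R=1$, (i) and (9) show that $\|\cdot\|_k$ and $\|\cdot\|_{-4}$ are equivalent on the ball. In that case (11) also holds for $g=1/k$, by (i).

**Step 3: interactions between shells.** Put $\rho_j(s)=\rho(2^{-j}|s|)$ for $j\ge1$, $\rho_0=1-\sum_{j\ge1}\rho_j$, and $\rho_j=0$ for $j<0$. For a compactly supported $\nu$, define
$$\nu_j=\rho_j\nu,\qquad a_j^2=\|\nu_j\|_K^2/K(2^j),\qquad N(\nu)=\sum_ja_j^2.$$
We claim that

$$|Q_K(\nu_j,\nu_l)|\le C2^{j-l}a_ja_l\qquad(0\le j<l).\tag{12}$$

Let $k_j$ be the rescaled kernel with $R=2^j$, and let $\tilde\nu_j$ be the image of $\nu_j$ under $s\mapsto2^{-j}s$. By (9), $a_j=\|\tilde\nu_j\|_{k_j}\ge c\|\tilde\nu_j\|_{-4}$. Step 2 then gives
$$\Big|\int d\nu_j\Big|\le Ca_j,\qquad\|\nu_j/K\|_K\le CK(2^j)^{-1/2}a_j.$$
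For $l-j\le2$, the Cauchy–Schwarz inequality now yields (12).

For $l-j\ge3$, put $\delta=2^{j-l}$ and write
$$G_K(2^js,2^lt)=\Big[\frac{k_l(t-\delta s)}{k_l(t)}-1\Big]+\frac{K(2^l)}{K(2^j)}\,k_l(t-\delta s)\,\frac1{k_j(s)}.$$
On the supports, $|t-\delta s|\ge1/4$. The bracket and all its derivatives are therefore $O(\delta)$. By (8), $K(2^l)/K(2^j)\le2\delta$. Also $\|\tilde\nu_j/k_j\|_{-4}\le Ca_j$, where (i) covers the case $j=0$. The second bound in (ii) gives (12).

**Step 4: positivity on a bounded number of shells.** We claim that there is $c_*>0$ with the following property. For every $L$, if $\epsilon$ is small enough, then

$$Q_K(\nu)\ge c_*N(\nu)\tag{13}$$

whenever $\nu$ is carried by the support of $\rho_i+\dots+\rho_{i+L-1}$ for some $i$. We take $c_*=\min(c_1/3,\,c_0/2,\,2^{-1-M})$, where $c_1$ is the absolute constant found below.

Suppose that (13) fails for a fixed $L$ along a sequence $\epsilon_n\to0$, with measures $\nu_n$ and indices $i_n$. Passing to a subsequence, we have two cases.

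*Case 1: $i_n$ is bounded.* The measures lie in a fixed ball. On bounded intervals, $1/K(r)\to1+r$ with all derivatives. For $\mu$ supported in the ball, put $A=\int d\mu$ and $\mu^0=\mu-A\delta_0$. Since $\mu^0$ has total mass zero,
$$-\iint|s-t|\,d\mu^0d\mu^0=c_2\int|\hat\mu^0|^2|\xi|^{-8}d\xi$$
for an absolute $c_2>0$. Apply (i) to a cutoff of $1/K(r)-1-r$. For large $n$, this gives
$$\iint\Big[\frac1{K(s)}+\frac1{K(t)}-\frac1{K(s-t)}\Big]d\mu\,d\mu=A^2-\iint\frac{d\mu^0d\mu^0}{K(s-t)}\ge A^2+\frac{c_2}2\int\frac{|\hat\mu^0|^2}{|\xi|^8}\,d\xi.$$

By scaling and bounded overlap, $\|\Delta^2\sum_jb_j2^{j/2}\rho_j\|_2^2\le C\sum_jb_j^2$. By duality, the right side of the last display is at least $c_1\sum_j2^j(\int\rho_jd\mu)^2$, for an absolute $c_1>0$. Thus the bracket minus $c_1\sum_j2^j\rho_j(s)\rho_j(t)$ is positive semidefinite on the ball. Its product with the positive semidefinite function $K(s-t)$ is again positive semidefinite, so
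$$Q_K(\nu)\ge c_1\sum_j2^jK(2^j)a_j^2.$$
Only finitely many $j$ occur, and $2^jK(2^j)\to2^j/(1+2^j)\ge1/2$. Hence (13) holds for large $n$, a contradiction.

*Case 2: $i_n\to\infty$.* Rescale by $R=2^{i_n}$, and now write $k_n$ for the rescaled kernel. The measures lie in $\{1/2\le|s|\le2^L\}$. Let $\Omega=\{1/4\le|s|\le2^L+1\}$. Along a subsequence, $e(1+R)\to\gamma\in[1,1+M]$. By Step 1, $k_n\to k_\infty=|u|^{-\gamma}$ smoothly away from the origin.

The form $Q_K-c_*N$ now has kernel $k_n(s-t)m_n(s,t)-1$, where
$$m_n(s,t)=\frac1{k_n(s)}+\frac1{k_n(t)}-c_*\sum_{j\in\mathbb Z}\frac{\rho(2^{-j}|s|)\rho(2^{-j}|t|)}{k_n(2^j)}.$$
These functions converge smoothly near $\Omega\times\Omega$. On the diagonal their limit is at least $|s|^\gamma$, because $c_*\le2^{-1-M}$. Put $g_n(s)=m_n(s,s)^{1/2}$ and $\mu_n=g_n\nu_n$, and normalize so that $\|\mu_n\|_{k_n}=1$. The failure of (13) reads

$$1+B_n(\mu_n,\mu_n)<0,\tag{14}$$

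where, with $r_n(s,t)=m_n(s,t)/(g_n(s)g_n(t))-1$,
$$B_n(\mu,\mu')=\iint k_n(s-t)\,r_n\,d\mu\,d\mu'-\int\frac{d\mu}{g_n}\int\frac{d\mu'}{g_n}.$$

The function $r_n$ vanishes on the diagonal. After a smooth cutoff, Taylor's formula writes it as $\sum_{l=1}^7(s_l-t_l)r_{nl}(s,t)$, with uniformly smooth $r_{nl}$. Multiplication by $s_l-t_l$ differentiates the spectral density. Hence (ii) and (10) give, for measures on $\Omega$,

$$|B_n(\mu,\mu')|\le C[\mu]_V[\mu']_V\tag{15}$$

both for $V=W/\langle\xi\rangle$ and for $V=W/T+C_T\langle\xi\rangle^{-8}$. The constant $C$ does not depend on $n$ or $T$.

Suppose first that $\gamma\ge7$. By the continuity theorem for Laplace transforms, the mixing measures converge vaguely to $\lambda^{\gamma-1}d\lambda/\Gamma(\gamma)$. Since $\int\lambda^\gamma(1+\lambda^2)^{-4}d\lambda=\infty$, it follows that $w(1)\to\infty$. By (9) and (15),
$$|B_n(\mu_n,\mu_n)|\le C\big(1/T+C_T/w(1)\big).$$
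This contradicts (14) if we take $T$ large and then $n$ large.

Suppose next that $\gamma<7$. Let $f_n$ be the convolution of $\mu_n$ with a smooth probability density supported in the ball of radius $\delta\le1/4$. The Fourier transform $\phi$ of that density satisfies $|\phi|\le1$ and $|1-\phi(\xi)|^2\le2\delta|\xi|$. Thus $\|f_n\|_{k_n}\le1$, and (15) with $V=W/\langle\xi\rangle$ gives
$$|B_n(\mu_n,\mu_n)-B_n(f_n,f_n)|\le C\sqrt\delta.$$

For fixed $\delta$, (9) bounds all derivatives of $f_n$. So a subsequence converges smoothly to some $f$ supported in $\Omega$. By (8), the $k_n$ have a common locally integrable majorant for large $n$. Therefore $\|f\|_{k_\infty}\le1$ and $B_n(f_n,f_n)\to B_\infty(f,f)$, where $B_\infty$ is formed from the limiting functions.

Apply Lemma 1 to $f/g_\infty$. Since $c_*\le c_0/2$, the quantity $\|f\|_{k_\infty}^2+B_\infty(f,f)$ is at least $c_0/2$ times the sum in that lemma. By the triangle inequality and the limit of (11), this is at least $c'\|f\|_{k_\infty}^2$, for some $c'\in(0,1)$ independent of $\delta$. It follows that $1+B_\infty(f,f)\ge c'$. For small $\delta$ this contradicts (14), and (13) is proved.

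**Step 5: conclusion.** Given $\nu$, put $\nu^{(i)}=\nu_i+\dots+\nu_{i+L-1}$. Then
$$\frac1L\sum_{i\in\mathbb Z}Q_K(\nu^{(i)})=\sum_{j,l}\Big(1-\frac{|j-l|}L\Big)_+Q_K(\nu_j,\nu_l).$$
By (12), this differs from $Q_K(\nu)$ by at most $CN(\nu)/L$, with $C$ independent of $L$ and $\epsilon$. Also $\rho_j\nu^{(i)}=\nu_j$ when $i<j<i+L-1$, so $\sum_iN(\nu^{(i)})\ge(L-2)N(\nu)$. Choose $L$ with $c_*(L-2)\ge C$, and then choose $\epsilon$ so small that (13) holds. We obtain
$$Q_K(\nu)\ge\frac{c_*(L-2)-C}{L}\,N(\nu)\ge0.\qquad∎$$

### The proof of Theorem 2(b)

Let $K$ be proper. The proof of Theorem 1 shows that $K>0$. A $2\times2$ minor of the positive semidefinite function $G_K+1$ gives

$$K(s-t)[K(s)+K(t)]\le2\sqrt{K(s)K(t)}.\tag{16}$$

Hence $K\le1$, and it suffices to exclude $K\in L^2$.

Suppose that $K\in L^2(\mathbb R^d)$. The average of $\int_EK^2$ over eight-dimensional subspaces $E$ is a multiple of $\int K^2|u|^{8-d}du$, which is finite. Restricting to a suitable $E$, we may assume $d=8$.

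Test $\Lambda_K$ against nonnegative, compactly supported functions that increase to $K$. Monotone convergence gives

$$J(K):=2\iint K(s)K(s-t)K(t)^2\,ds\,dt\ge\|K\|_2^4.\tag{17}$$

Let $f$ be the symmetric decreasing rearrangement of $K$. Riesz's rearrangement inequality (Lieb and Loss (2001), Theorem 3.7) gives $J(K)\le J(f)$, and $\|f\|_2=\|K\|_2$. Now
$$2f(s)f(s-t)\le f(s)^2\frac{|s|^4}{|s-t|^4}+f(s-t)^2\frac{|s-t|^4}{|s|^4}.$$
The substitution $s\mapsto t-s$ exchanges the two terms on the right. Symmetrizing in $s$ and $t$, we get
$$J(f)\le\iint f(s)^2f(t)^2\,\frac{|s|^4+|t|^4}{|s-t|^4}\,ds\,dt.$$

Since $f$ is radial, we may average the fraction over directions. On $\mathbb R^8\setminus\{0\}$, $\Delta|u|^{-4}=-8|u|^{-6}$ is harmonic. The mean of a biharmonic function $g$ over the sphere of radius $r$ about the origin is $g(0)+r^2\Delta g(0)/16$. So for $|s|=1$, the mean of $|s-t|^{-4}$ over $|t|=r<1$ is $1-r^2/2$.

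With $r=\min(|s|,|t|)/\max(|s|,|t|)$, the averaged fraction therefore equals
$$(1+r^4)\Big(1-\frac{r^2}2\Big)=1-\frac{r^2(1-r^2)^2}2.$$
This is less than one almost everywhere. Thus $J(K)<\|K\|_2^4$, which contradicts (17). ∎

### The proof of Corollary 1

(a) By (16), $K\le1$ and $K(s)\ge\frac14K(s-t)^2K(t)$. Iterating along a segment, in steps of length at most one, gives the exponential lower bound.

(b) For $K=e^{-|u|}$ it suffices to take $d=3$. Then $LK=8\pi\delta_0$ for $L=(1-\Delta)^2$. By approximation we may assume that $\nu$ has a smooth, compactly supported density. With $g=K*\nu$,
$$8\pi\iint\Lambda_K\,d\nu\,d\nu=\int K\,[2gLg-L(g^2)].$$
Differentiation gives
$$2gLg-L(g^2)=g^2+4|\nabla g|^2+2|\nabla^2g|^2-2\Delta|\nabla g|^2-2\sum_{i,j}\partial_i\partial_j(\partial_ig\,\partial_jg).$$
After integration by parts, the integral becomes
$$\int K\,(g^2+2|\nabla^2g|^2)+\int(\nabla g)'\big[(4K-2\Delta K)I-2\nabla^2K\big]\nabla g.$$
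The matrix in brackets has radial eigenvalue $4K/|u|$ and tangential eigenvalues $(2+6/|u|)K$. Hence $K$ is proper.

For $K=1/\cosh u$,
$$G_K(s,t)=\frac1{\cosh(s-t)}+4\sinh\frac s2\,\sinh\frac t2\;\frac{\cosh((s-t)/2)}{\cosh(s-t)}.$$
Both $1/\cosh u$ and $\cosh(u/2)/\cosh u$ have positive Fourier transforms, so $G_K$ is positive semidefinite.

For $K=1/(1+|u|^\alpha)$,
$$G_K(s,t)=K(s-t)\,(1+|s|^\alpha+|t|^\alpha-|s-t|^\alpha).$$
Both factors are positive semidefinite, because $|u|^\alpha$ is conditionally negative definite for $0<\alpha\le2$ (Schoenberg (1938)). ∎

### The proof of Corollary 2

By Theorem 1, the symmetric matrix $I-(I-S)'(I-S)$ has its eigenvalues in $[0,1]$. It fixes the constant vector. Its remaining eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ sum to $\mathrm{df}$. Under $H_0$, $\hat R^2$ is distributed as $\sum\lambda_iX_i/\sum X_i$, where the $X_i$ are independent $\chi^2_1$ variables.

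Write $X_i=U_i+U_i'$, with independent chi-squared variables having $\lambda_i$ and $1-\lambda_i$ degrees of freedom. Then $B=\sum U_i/\sum X_i$ has the stated beta distribution, and
$$E(B\mid X_1,\dots,X_{n-1})=\frac{\sum\lambda_iX_i}{\sum X_i}.$$
Jensen's inequality gives the first claim. With $c_\alpha=E(B\mid B>b_\alpha)$, Markov's inequality then bounds the rejection probability by
$$\frac{E(\hat R^2-b_\alpha)_+}{c_\alpha-b_\alpha}\le\frac{E(B-b_\alpha)_+}{c_\alpha-b_\alpha}=\alpha.\qquad∎$$
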